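# Monte Carlo value iteration with arbitrary sensors: A simulation bound free of the observation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Hsu and Lee (2014) bounded the error of Monte Carlo value iteration over a belief set $B$ for POMDPs with continuous states and observations. Their theorem needs a bounded observation space, a bounded observation density and a covering condition, and its sample size grows with the square of the density bound. This paper proves the same error bound, with the same constants, for every observation density. A modified backup attains relative accuracy $\eta$ with $\tilde O(|A||B|^2/\eta^2)$ simulations per iteration, whatever the sensor. A randomized variant needs only that many in total. A lower bound shows that the exponents of $|A|$, $|B|$ and $1/\eta$ are optimal, even with three observations.

**Keywords**

Continuous POMDPs, policy graphs, sample complexity

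## 1. Introduction

A robot with a rich sensor must plan for far more observations than it can enumerate. Bai, Hsu and Lee (2014) address this in the partially observable Markov decision process (POMDP) with the *generalized policy graph* (GPG), a controller whose edges are classifiers built by simulation. Their main result (their Theorem 5.3) concerns $t$ iterations of backup over a finite belief set $B$. With probability at least $1-\tau$, every belief $b$ satisfies

$$|V^*(b)-V_t(b)|\le \frac{\epsilon}{1-\gamma}+\frac{2R_{\max}\delta_B}{(1-\gamma)^2}+\frac{2\gamma^tR_{\max}}{1-\gamma},\tag{1}$$

where $\delta_B$ is the largest $L_1$ distance from a belief to $B$.

The cost of (1) depends heavily on the sensor. The theorem assumes that observations lie in a unit cube, that their density is at most $P_{\max}$, and that the likelihood functions have a slowly growing covering number $\mathcal C_Z$. Put $n=|B|$ and $W=2R_{\max}/(1-\gamma)$. The prescribed number of simulations per iteration is of order at least

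$$|A|\,n^2\,(W/\epsilon)^2\cdot P_{\max}^2\ln(n\,\mathcal C_Z),$$

times a repetition count that the analysis leaves unquantified. The factor $P_{\max}$ is typically exponential in the number of sensor channels. For the 30-beam sensor of that paper, with the uniform probability measure on readings, $P_{\max}^2\ge1.4^{60}>10^8$.

We show that this dependence can be removed entirely.

- A modified backup achieves (1) for **every** observation density, with $\tilde O(|A|n^2W^2/\epsilon^2)$ simulations per iteration. All sampling errors are counted, and the logarithmic factors do not involve the sensor either (Theorem 5.3).
- The term in $\delta_B$ is replaced by a smaller one. On an uncountable state space $\delta_B=2$ for every finite $B$, so (1) is vacuous there. The new term can always be made arbitrarily small at a given initial belief.
- With randomized controllers, the last term of (1) disappears, and the whole computation uses as many simulations as one iteration (Theorem 5.4).
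- No planner improves the exponents of $|A|$, $n$ or $1/\epsilon$, even with three observations (Theorem 5.5).

The backup has to change for this to hold. Suppose that the predicted belief is uniform on about $n$ states, that $B$ contains their point masses, and that the sensor reveals the state. Unless the particles include most of these states, many observations give zero likelihood to every particle. The original backup simulates every node from every particle, so it needs order $n^2$ simulations for one action.

Our backup uses the fact that the node built for $b_k\in B$ is needed only at posteriors close to $b_k$. It simulates that node mainly from particles to which such posteriors give weight. The planner cannot measure distances between beliefs, but it can find suitable simulation rates by evaluating likelihoods at states drawn from $b_k$.

## 2. Related work

The form of (1) comes from point-based value iteration (Pineau et al., 2003). For explicit discrete models, Smith and Simmons (2005) discount the spacing of beliefs by their depth, and Hsu et al. (2007) show that a suitable cover of the optimally reachable beliefs suffices. Our replacement for $\delta_B$ adapts these two ideas. MCVI (Bai et al., 2010) handles continuous states, with a sample size linear in the number of observations. Our bound removes that factor too.

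Later guarantees for continuous observations concern online search. Lim et al. (2023) assume a bounded likelihood ratio along whole trajectories. Kong and Indelman (2026) assume a compact observation space with regularity conditions. Tan and Xu (2026) assume mixing dynamics and a density bounded above and below. These methods need no belief set, so they solve a different problem, but all their bounds depend on the sensor. We know of no earlier bound for point-based Monte Carlo planning that is independent of it.

Several tools are borrowed. The ratio (3) below is modeled on the $L_1$-coverage objective of Amortila et al. (2024), and greedy construction of mixtures goes back to Li and Barron (1999). Our classifier uses logarithmic smoothing of importance weights (Sakhi et al., 2024). Its randomized form is the Prod rule (Cesa-Bianchi et al., 2007), run at each node in the manner of Even-Dar et al. (2009). The lower bound uses combination locks (Krishnamurthy et al., 2016) hidden in a large state space, as in Krishnamurthy et al. (2025). The new step is to use samples from $B$ to control the variance of the part that a posterior shares with a belief in $B$.

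## 3. POMDPs with continuous states and observations

### 3.1. The model

The state space $S$ and the observation space $O$ are standard Borel, and the action set $A$ is finite. Rewards satisfy $|R|\le R_{\max}$, and $\gamma\in[0,1)$. The transition kernel is arbitrary. On reaching $s$ by action $a$, the agent receives an observation with jointly measurable density $p(o|s,a)<\infty$, relative to a $\sigma$-finite measure $\mathrm do$. Nothing else is assumed about the sensor.

A *call* either draws a state from a belief in $B$, or takes a pair $(s,a)$ and returns the reward and a sampled next state and observation. The planner can also evaluate $p(o|s,a)$. Bai et al. (2014) use the same operations.

Except in Theorems 5.3–5.5, we replace $R$ by $(1-\gamma)(R+R_{\max})/(2R_{\max})$. All values then lie in $[0,1]$, and differences of values are divided by $W$.

### 3.2. Beliefs

A belief is a probability measure on $S$, and $B=\{b_1,\dots,b_n\}$. Write $\langle b,f\rangle=\int f\,\mathrm db$, and let $\|b-b'\|\in[0,2]$ be the $L_1$ distance. After action $a$ at $b$, the next state has law $b_a$. The observation has density $p(o|b,a)=\langle b_a,p(o|\cdot,a)\rangle$ and law $P_{ba}$. The posterior $b_{ao}$ has density $p(o|s,a)/p(o|b,a)$ relative to $b_a$. Two calls give a sample from $b_a$ or from $P_{ba}$.

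### 3.3. Policies

A GPG node $v=(a,\kappa)$ takes action $a$ and, on observing $o$, passes control to the node $\kappa(o)$. Let $\alpha_v(s)$ be the expected discounted reward from node $v$ and state $s$. The value of a graph at $b$ is $\max_v\langle b,\alpha_v\rangle$.

The optimal value $V^*$ satisfies the Bellman equation (Bertsekas and Shreve, 1978). So for each $b$ we can fix an *optimal action* $a$ with

$$V^*(b)=\langle b,R(\cdot,a)\rangle+\gamma\int V^*(b_{ao})\,P_{ba}(\mathrm do).\tag{2}$$

Since $V^*$ is a supremum of functions $\langle\cdot,\alpha\rangle$ with $0\le\alpha\le1$, we have $|V^*(b)-V^*(b')|\le\|b-b'\|/2$.

A *simulation* from $(v,s)$ runs the policy, stops after each step with probability $1-\gamma$, and returns the last reward divided by $1-\gamma$. The result lies in $[0,1]$ and has mean exactly $\alpha_v(s)$. It takes $1/(1-\gamma)$ calls in expectation.

## 4. Algorithm

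### 4.1. Overview

Given $\epsilon\in(0,W]$, $\tau\in(0,1)$ and an integer $t\ge1$, set

$$\eta=\frac{\epsilon}{22W},\qquad \zeta=\frac{\tau}{3t|A|n},\qquad L=6\ln\frac{7n}{\eta\zeta},$$

$$N=\Big\lceil\frac{32nL}{\eta}\Big\rceil,\quad K=\Big\lceil\frac{3L}{\eta}\Big\rceil,\quad J=\Big\lceil\frac{1+\ln n}{\eta}\Big\rceil,\quad M=\Big\lceil\frac{L}{\eta^2}\Big\rceil.$$

The planner first runs Algorithm 1 once for each pair $(b,a)\in B\times A$. It then maintains nodes $v_1,\dots,v_n$, one for each belief. Initially these all repeat a fixed action forever. An iteration performs a backup at every $b_j$, which creates a node with edges into the current $v_1,\dots,v_n$. The $n$ new nodes then become the current ones. Let $V_t$ be the value of the graph after $t$ iterations. Every draw uses fresh randomness.

### 4.2. Simulation rates

Algorithm 1 computes approximate likelihood ratios $f_o$ and *rates* $w_k:S\to[1,n]$. Node $v_k$ will be simulated from a particle $s$ with probability $w_k(s)/n$. The function

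$$\psi_{w,o}(s)=\mathbf 1[w(s)<n]\;\frac{\eta f_o(s)}{w(s)+\eta f_o(s)}\tag{3}$$

is large where the observation $o$ puts much weight and the rate $w$ is low.

**Algorithm 1.** BUILD-RATES$(b,a)$

1. Draw $N$ states from $b_a$. Let $\hat p(o)$ be the average of $p(o|s,a)$ over them. Define $f_o(s)=p(o|s,a)/\hat p(o)$, with $f_o=0$ if $\hat p(o)=0$.
2. Set $w_k\equiv1$ for all $k$.
3. Repeat the following stage $J$ times.
   - Draw $N$ *candidate* observations from $P_{ba}$.
   - For each $k$, draw $K$ states from $b_k$. If the average of $\psi_{w_k,o}$ over these states exceeds $2\eta$ for some candidate $o$, take the first such $o$ and set $w_k\leftarrow\min(n,\,w_k+\eta f_o)$.

Each $w_k$ is stored as a list of at most $J$ observations.

### 4.3. GPG backup and classifier construction

**Algorithm 2.** ROUND$(b,a;v_1,\dots,v_n)$

1. Draw $s_1,\dots,s_n$ from $b_a$.
2. For each $i$ and $k$, with probability $w_k(s_i)/n$ let $\xi_{ik}$ be the result of a simulation from $(v_k,s_i)$. Otherwise let $\xi_{ik}=0$.
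3. Return the functions $X_k(o)=\sum_{i=1}^n f_o(s_i)\,\xi_{ik}/w_k(s_i)$.

A backup at $b$ runs $M$ rounds for each action $a$, with results $X^1,\dots,X^M$, and defines

$$\kappa_a(o)=v_k,\quad\text{where $k$ is the first maximizer of }\prod_{r=1}^M\big(1+\eta X_k^r(o)\big).\tag{4}$$

It then simulates each node $(a,\kappa_a)$ from $M$ states drawn from $b$, and keeps the node with the highest average. As in the original GPG, a classifier is evaluated through the likelihoods of $o$ at stored states. The expected arithmetic cost is polynomial in $t$, $|A|$, $n$, $L$, $1/\eta$ and $1/(1-\gamma)$.

### 4.4. Interleaving the backups

The *interleaved algorithm* updates the policy after every round. It uses the parameters for $t=1$ and builds randomized controllers $G_1,\dots,G_M$, each with nodes $1,\dots,n$. In round $r$, for every $j$ and $a$, it does two things.

1. It runs Algorithm 2 on $(b_j,a)$ with the nodes of $G_r$, obtaining $X^r_{j,a,k}$.
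2. It simulates $G_r$ once from node $j$ and a state drawn from $b_j$, with the first action forced to be $a$, obtaining $\xi^r_{j,a}$.

Node $j$ of $G_r$ takes action $a$ with probability proportional to $\prod_{i<r}(1+\eta\xi^i_{j,a})$. On observing $o$, it moves to node $k$ with probability proportional to $\prod_{i<r}(1+\eta X^i_{j,a,k}(o))$.

The $k$th output policy picks $r$ uniformly, once, and runs $G_r$ from node $k$. If $\alpha_k^r$ is the $\alpha$-function of that node, this policy has $\alpha$-function $\bar\alpha_k=\frac1M\sum_r\alpha_k^r$.

## 5. Analysis

The analysis has four steps.

1. The rates cost only $O(\ln 2n)$ simulations per node and round, yet serve almost all relevant observations (Theorem 5.1).
2. The classifier meets the error bound that we would get by routing each posterior to the best nearby belief in $B$ (Theorem 5.2).
3. These errors accumulate as in exact point-based value iteration (Theorems 5.3 and 5.4).
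4. The resulting cost is necessary, apart from logarithms and horizon factors (Theorem 5.5).

All proofs are in the appendix. For fixed $b$ and $a$, write $d_k(o)=\|b_{ao}-b_k\|$.

**Theorem 5.1.** *With probability at least $1-\zeta$, the output of* BUILD-RATES$(b,a)$ *has two properties.*

*(i) $\langle b_a,w_k\rangle\le3+2\ln n$ for every $k$.*

*(ii) Outside a set of $P_{ba}$-measure at most $3\eta$, every $o$ with $\min_kd_k(o)\le1$ satisfies*

$$\hat p(o)\ge p(o|b,a)/4\qquad\text{and}\qquad\langle b_k,\psi_{w_k,o}\rangle\le4\eta\ \text{ for all }k.\tag{5}$$

The estimates $X_k(o)$ may still have infinite variance. However, (5) controls the part of $X_k(o)$ that comes from the overlap of $b_{ao}$ and $b_k$. The remainder is nonnegative, and the product in (4) keeps it from making a poor node look good.

Let $e_k=V^*(b_k)-\langle b_k,\alpha_{v_k}\rangle\ge0$ be the error of $v_k$ at its own belief. Let $F(o)=\langle b_{ao},\alpha_{\kappa_a(o)}\rangle$ be the value that the classifier achieves.

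**Theorem 5.2.** *Fix any nodes $v_1,\dots,v_n$ and any output of Algorithm 1 with property (ii). With probability at least $1-\zeta$,*

$$\int\big(V^*(b_{ao})-F(o)\big)P_{ba}(\mathrm do)\le\int\min_k\big(e_k+d_k(o)\big)P_{ba}(\mathrm do)+20\eta.\tag{6}$$

*The same holds for the interleaved algorithm at $b=b_j$, with $\bar\alpha_k$ in place of $\alpha_{v_k}$ and $F(o)=\frac1M\sum_{r,k}\pi_k^r(o)\langle b_{ao},\alpha_k^r\rangle$. Here $\pi^r_k(o)$ is the probability that $G_r$ moves from $j$ to $k$ after $(a,o)$.*

For step 3 we measure how well $B$ covers optimal behavior. Let $a_j$ be the optimal action at $b_j$, and define

$$\Delta(b)=\min_k\big(\|b-b_k\|+\Delta_k\big),\qquad \Delta_j=\gamma\int\Delta\big((b_j)_{a_jo}\big)\,P_{b_ja_j}(\mathrm do).\tag{7}$$

These equations describe a fixed point of a $\gamma$-contraction in $(\Delta_1,\dots,\Delta_n)$, so they have a unique solution. In words, $\Delta(b)$ is the expected discounted rounding distance when we act optimally and round each belief into $B$.

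From $\max_j\Delta_j\le\gamma(\delta_B+\max_j\Delta_j)$ we get $\Delta(b)\le\delta_B/(1-\gamma)$. The two sides can be far apart. If $S$ is uncountable, some point mass is singular to all of $B$, so $\delta_B=2$. In contrast, for every POMDP and every $b$, a finite $B$ makes $\Delta(b)$ as small as desired (Lemma A.4).

**Theorem 5.3.** *For every POMDP of Section 3.1 and every finite $B$, the following holds with probability at least $1-\tau$ after $t$ iterations. For every belief $b$ and every $k$,*

$$V^*(b)-\langle b,\alpha_{v_k}\rangle\le\frac{\epsilon}{1-\gamma}+W\big(\|b-b_k\|+\Delta_k\big)+W\gamma^t.\tag{8}$$

*Consequently*

$$0\le V^*(b)-V_t(b)\le\frac{\epsilon}{1-\gamma}+\frac{2R_{\max}\Delta(b)}{1-\gamma}+\frac{2\gamma^tR_{\max}}{1-\gamma},$$

*which implies (1). The expected numbers of simulations and of calls are $O(tC)$ and $O(tC/(1-\gamma))$, with absolute constants, where*

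$$C=|A|\,n^2\,(W/\epsilon)^2\,L\ln(2n).$$

Making the last term of (8) small takes order $1/(1-\gamma)$ iterations, up to a logarithm. Interleaving saves this factor.

**Theorem 5.4.** *With probability at least $1-\tau$, the output of the interleaved algorithm satisfies, for every $b$ and $k$,*

$$V^*(b)-\langle b,\bar\alpha_k\rangle\le\frac{\epsilon}{1-\gamma}+W\big(\|b-b_k\|+\Delta_k\big).$$

*It uses $O(C)$ simulations and $O(C/(1-\gamma))$ calls in expectation.*

Call $B$ *closed* if it contains every posterior of each of its members. Then all $\Delta_k$ vanish. Theorem 5.4 with $\epsilon=(1-\gamma)\epsilon_0$ gives an $\epsilon_0$-optimal policy for each belief in $B$, using

$$\tilde O\Big(\frac{|A|\,n^2R_{\max}^2}{(1-\gamma)^5\epsilon_0^2}\Big)\ \text{ calls}.\tag{9}$$

**Theorem 5.5.** *Let $|A|\ge2$, let $h\ge1$ be an integer with $\gamma^{2h+3}\ge1/2$, and let $0<\epsilon_0\le R_{\max}/(24(1-\gamma))$. There is a family of finite POMDPs with three observations, each with a closed belief set of the same size $n\in[|A|^h,4|A|^h]$, with the following property. Suppose that on every member a planner makes at most $Q$ calls in expectation and, with probability at least $3/4$, outputs for each $b\in B$ a policy that is $\epsilon_0$-optimal at $b$. Then*

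$$Q\ge c\,\frac{|A|\,n^2R_{\max}^2}{(1-\gamma)^3\epsilon_0^2}$$

*for an absolute constant $c>0$. The planner may see all sampled states and call the simulator at any state.*

The condition on $\gamma$ holds once $1/(1-\gamma)\ge4h+6$, a horizon logarithmic in $n$. At horizons of that order, (9) is optimal up to logarithmic factors.

## 6. Conclusion

The error bound of Bai, Hsu and Lee holds for every observation density, provided that simulations are allocated with the help of the belief set. Up to logarithms and horizon factors, an arbitrary sensor then costs no more simulations in the worst case than a sensor with three readings.

A factor $(1-\gamma)^{-2}$ remains between (9) and Theorem 5.5, and we do not know the correct power of the horizon. As in the original theorem, the set $B$ is given, and a good one may be large. The new backup has not been tested experimentally.

## Appendix: Proofs of theorems

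We use standard tail bounds. Part (a) is due to Maurer (2003), parts (b) and (c) are Chernoff's bounds, and part (d) is Hoeffding's.

**Lemma A.1.** *Let $\bar Z$ be the average of $m$ independent copies of $Z\ge0$, and let $y>0$. In (b)–(d) assume also that $Z\le1$.*

*(a) If $\mathrm EZ^2<\infty$, then $\Pr(\bar Z\le\mathrm EZ-y)\le\exp(-my^2/(2\mathrm EZ^2))$.*

*(b) If $\mathrm EZ\ge y$, then $\Pr(\bar Z\le y/2)\le e^{-my/8}$.*

*(c) If $\mathrm EZ\le y$, then $\Pr(\bar Z\ge2y)\le e^{-my/3}$.*

*(d) $\Pr(|\bar Z-\mathrm EZ|>y)\le2e^{-2my^2}$.*

For Theorems 5.1 and 5.2, fix $b$ and $a$, and write

$$\mu=b_a,\qquad P=P_{ba},\qquad p(o)=p(o|b,a),\qquad \ell_o(s)=p(o|s,a)/p(o).$$

We ignore $P$-null sets of observations, so $0<p(o)<\infty$. Let $\beta_k$ be the density of the part of $b_k$ that is absolutely continuous with respect to $\mu$. Define

$$g_{o,k}=\min(\ell_o,\beta_k),\qquad \chi(o)=\sum_k\langle\mu,g_{o,k}^2\rangle.$$

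The next lemma takes the place of the assumptions on the sensor.

**Lemma A.2.** *We have $\int\chi\,\mathrm dP\le n$. Moreover, for every measurable $\phi:S\to[0,1]$,*

$$\langle b_k,\phi\rangle-d_k(o)/2\le\langle\mu,g_{o,k}\phi\rangle\le\langle\mu,\beta_k\phi\rangle\le\langle b_k,\phi\rangle.$$

*Proof.* We have $g_{o,k}^2\le\ell_o\beta_k$, and $\int\ell_o(s)P(\mathrm do)\le\int p(o|s,a)\,\mathrm do=1$ for every $s$. Hence $\int\chi\,\mathrm dP\le\sum_k\langle\mu,\beta_k\rangle\le n$.

Since $b_{ao}=\ell_o\mu$, the measure $g_{o,k}\mu$ is the minimum of $b_{ao}$ and $b_k$. It therefore has mass $1-d_k(o)/2$. Together with $g_{o,k}\mu\le\beta_k\mu\le b_k$, this gives the three inequalities. □

*Proof (Theorem 5.1).* Call $\langle b_k,\psi_{w_k,o}\rangle$ the *gain* of $o$ for $k$, using the current $w_k$. We exclude four events.

*Event 1: some candidate has $\langle\mu,\min(n,\eta f_o)\rangle>2\eta$.* Candidates are independent of the sample in line 1, so fix $o$. The function

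$$y\mapsto\langle\mu,\min(n,y\,p(o|\cdot,a))\rangle$$

is continuous and nondecreasing, and vanishes at $0$. If it never exceeds $2\eta$, the event cannot occur at $o$. Otherwise it equals $2\eta$ at some $y_0$, and the event forces $y_0\hat p(o)<\eta$. In that case the sample average of $\min(n,y_0p(o|s,a))/n$ is below $\eta/n$, while its mean is $2\eta/n$. By Lemma A.1(b), this has probability at most $e^{-N\eta/(4n)}\le e^{-L}$. The total over all candidates is at most $JNe^{-L}$.

*Event 2: some average in line 3 is misleading.* This means that it exceeds $2\eta$ while the gain is at most $\eta$, or that it is at most $2\eta$ while the gain exceeds $4\eta$. The $K$ states are independent of the function being averaged. By Lemma A.1(b,c), the total probability is at most $JNne^{-K\eta/3}\le JNne^{-L}$.

*Event 3: at some stage, for some $k$, the observations with gain above $4\eta$ have $P$-measure above $\eta/n$, but none is a candidate.* This has probability at most $Jne^{-N\eta/n}\le Jne^{-L}$.

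*Event 4: the observations with $\min_kd_k(o)\le1$, $\chi(o)\le n/\eta$ and $\hat p(o)<p(o)/4$ have $P$-measure above $\eta$.* Fix $o$ with the first two properties, and choose $k$ with $d_k(o)\le1$. Under $\mu$, the function $g_{o,k}$ has mean at least $1/2$ and second moment at most $n/\eta$. Its sample average is at most $\hat p(o)/p(o)$. Lemma A.1(a) gives

$$\Pr\big(\hat p(o)<p(o)/4\big)\le e^{-N\eta/(32n)}\le e^{-L}.$$

By Fubini's theorem and Markov's inequality, Event 4 has probability at most $e^{-L}/\eta$.

We have $J\le2n/\eta$, $N\le33nL/\eta$ and $L\le e^{L/2}$. So the four probabilities sum to at most

$$4JNne^{-L}\le264\,n^3\eta^{-2}e^{-L/2}\le\zeta.$$

Assume that none of the events occurs, and fix $k$.

Consider a state $s$ and an update from $w$ to $w'$. If $w'(s)<n$, then

$$\psi_{w,o}(s)=1-w(s)/w'(s)\le\ln\big(w'(s)/w(s)\big).$$

These terms sum to at most $\ln n$. At most one update raises $w(s)$ to $n$. It contributes at most $1$, and later updates contribute $0$. Integrating against $b_k$, the gains of all updates sum to at most $1+\ln n$.

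Each update has gain above $\eta$, so there are fewer than $(1+\ln n)/\eta\le J$ updates. Each raises $\langle\mu,w_k\rangle$ by at most $\langle\mu,\min(n,\eta f_o)\rangle\le2\eta$. This proves (i).

It also follows that some stage leaves $w_k$ unchanged. At that stage no candidate has gain above $4\eta$, so the observations with such a gain have measure at most $\eta/n$. This remains true for the final $w_k$, since $\psi_{w,o}$ is nonincreasing in $w$. The union of these sets over $k$ has measure at most $\eta$. By Lemma A.2, so does the set where $\chi>n/\eta$. Adding the set in Event 4 proves (ii). □

The next lemma says that the product rules compete with any lower bound on a coordinate that has a small second moment. Write $\mathrm E_r$ for expectation given everything before round $r$.

**Lemma A.3.** *Let $X^1,\dots,X^M$ be adapted random vectors in $[0,\infty)^n$ with finite conditional means $x^r=\mathrm E_rX^r$. Fix $k$, and let $Y^r$ be adapted, with $0\le Y^r\le X_k^r$ and $\mathrm E_r(Y^r)^2<\infty$. Put $\Pi_l^r=\prod_{i\le r}(1+\eta X_l^i)$. Define $\bar x$ in either of two ways.*

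*(a) All $x^r$ equal one nonrandom vector $x$, and $\bar x=x_l$ for an index $l$ that maximizes $\Pi_l^M$.*

*(b) $\bar x=\frac1M\sum_r\pi^r\cdot x^r$, where $\pi^r$ is the probability vector proportional to $\Pi^{r-1}$.*

*Then $\mathrm Ee^{D/2}\le\sqrt n$, where*

$$D=\eta\sum_r\big(\mathrm E_rY^r-\eta\,\mathrm E_r(Y^r)^2\big)-\eta M\bar x.$$

*Proof.* In case (a), let $U=\sum_l\Pi_l^Me^{-\eta Mx_l}$. In case (b), let

$$U=e^{-\eta M\bar x}\sum_l\Pi_l^M=n\prod_r(1+\eta\,\pi^r\cdot X^r)\,e^{-\eta\,\pi^r\cdot x^r}.$$

In both cases $\mathrm EU\le n$, by $1+y\le e^y$ and successive conditioning. In both cases we also have

$$\prod_r(1+\eta Y^r)\le\Pi_k^M\le Ue^{\eta M\bar x}.$$

Next, $1/(1+y)\le1-y+y^2$ for $y\ge0$. Therefore

$$U'=\prod_r\frac{\exp\big(\eta\,\mathrm E_rY^r-\eta^2\mathrm E_r(Y^r)^2\big)}{1+\eta Y^r}$$

has mean at most $1$. Since $e^D\le UU'$, the Cauchy–Schwarz inequality finishes the proof. □

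*Proof (Theorem 5.2).* We treat both algorithms together, setting $\alpha_k^r=\bar\alpha_k=\alpha_{v_k}$ for the ordinary backup. Let $O'$ be the set of observations that satisfy $\min_kd_k(o)\le1$ and (5). This set is fixed before the rounds begin.

Fix $o\in O'$ and let $\rho=p(o)/\hat p(o)\in(0,4]$, so that $f_o=\rho\ell_o$. For every $l$,

$$\mathrm E_rX_l^r(o)=\langle\mu,f_o\alpha_l^r\rangle=\rho\,\langle b_{ao},\alpha_l^r\rangle.$$

Thus $\bar x=\rho F(o)$ in the corresponding case of Lemma A.3.

Now fix $k$. Abbreviate $g=g_{o,k}$, $w=w_k$ and $\psi=\psi_{w,o}$, and put $\tilde g=g(1-\psi)$. Using the samples of round $r$, define

$$Y^r=\rho\sum_{i=1}^n\tilde g(s_i)\,\xi_{ik}/w(s_i).$$

Since $\tilde g\le\ell_o$, we have $0\le Y^r\le X_k^r(o)$. The summands are conditionally independent, and $\mathrm E_r[\xi_{ik}^2\mid s_i]\le w(s_i)/n$. Hence

$$\mathrm E_rY^r=\rho\langle\mu,\tilde g\alpha_k^r\rangle\le\rho,\qquad \mathrm E_r(Y^r)^2\le\rho^2+\rho^2\langle\mu,\tilde g^2/w\rangle.$$

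Where $w=n$, we have $\tilde g^2/w\le g^2/n$. Where $w<n$,

$$\frac{\tilde g^2}{w}\le\frac{g^2(1-\psi)}{w}=\frac{g^2}{w+\eta\rho\ell_o}\le\frac{\beta_k\ell_o}{w+\eta\rho\ell_o}=\frac{\beta_k\psi}{\eta\rho}.$$

By Lemma A.2 and (5), $\langle\mu,\beta_k\psi\rangle\le4\eta$. So $\langle\mu,\tilde g^2/w\rangle\le\chi(o)/n+4/\rho$, and

$$\mathrm E_r(Y^r)^2\le\rho\,\big(8+4\chi(o)/n\big).\tag{10}$$

For the mean, Lemma A.2, (5) and the Lipschitz property of $V^*$ give

$$\langle\mu,\tilde g\bar\alpha_k\rangle\ge\langle b_k,\bar\alpha_k\rangle-d_k(o)/2-4\eta\ge V^*(b_{ao})-e_k-d_k(o)-4\eta.\tag{11}$$

Let $D_k(o)$ be the variable $D$ of Lemma A.3 for this choice of $Y^r$. Put $D^*(o)=\max(0,D_1(o),\dots,D_n(o))$. Substituting (10) and (11) into $D_k(o)$ and dividing by $\eta\rho M$, we obtain

$$V^*(b_{ao})-F(o)\le\min_k\big(e_k+d_k(o)\big)+\eta\Big(12+\frac{4\chi(o)}n\Big)+\frac{D^*(o)}{\eta\rho M}.\tag{12}$$

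We integrate (12) over $O'$. By Lemma A.2, the middle term contributes at most $16\eta$.

For the last term, $P(\mathrm do)/\rho=\hat p(o)\,\mathrm do$ on $O'$. The function $\hat p$ is an average of probability densities, so it integrates to one. Set $D^*=0$ outside $O'$. Jensen's inequality and Lemma A.3 give

$$\mathrm E\exp\Big(\tfrac12\int D^*\hat p\,\mathrm do\Big)\le\int\mathrm Ee^{D^*(o)/2}\,\hat p(o)\,\mathrm do\le1+n^{3/2}.$$

So with probability at least $1-\zeta$,

$$\int D^*\hat p\,\mathrm do\le2\ln(2n^{3/2}/\zeta)\le L.$$

The last term of (12) then contributes at most $L/(\eta M)\le\eta$.

Finally, consider $o\notin O'$, where we use $V^*(b_{ao})-F(o)\le1$. If $\min_kd_k(o)>1$, this is at most $\min_k(e_k+d_k(o))$, because $e_k\ge0$. The remaining observations have measure at most $3\eta$. The contributions sum to $20\eta$. □

*Proof (Theorem 5.3).* We work in normalized units. For each belief and action, apply Theorem 5.1 once. In each iteration, conditionally on the past, apply Theorem 5.2 to the classifier and Lemma A.1(d) to the $M$ simulations of $(a,\kappa_a)$. The average of these simulations is within $\eta$ of its mean, except with probability $2e^{-2L}\le\zeta$. The total failure probability is at most $3t|A|n\zeta=\tau$. Assume that there is no failure.

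Let $e_k$ and $e'_k$ be the errors before and after an iteration. By (2), the node $(a_j,\kappa_{a_j})$ built at $b_j$ has error equal to $\gamma$ times the left side of (6). The selected node loses at most $2\eta$ more. Hence

$$e_j'\le22\eta+\gamma\int\min_k\big(e_k+\|(b_j)_{a_jo}-b_k\|\big)\,P_{b_ja_j}(\mathrm do).\tag{13}$$

If $e_k\le z+\Delta_k$ for all $k$, then (7) and (13) give $e'_j\le22\eta+\gamma z+\Delta_j$. Initially $z=1$ is valid. So after $t$ iterations,

$$e_k\le22\eta/(1-\gamma)+\gamma^t+\Delta_k.$$

Moving from $b_k$ to $b$ changes each of $V^*$ and $\langle\cdot,\alpha_{v_k}\rangle$ by at most $\|b-b_k\|/2$. Multiplying by $W$ gives (8). Minimizing over $k$ and using $\Delta(b)\le\delta_B/(1-\gamma)$ gives the other two bounds.

It remains to count. Given the rates, a round performs $\sum_k\langle b_a,w_k\rangle$ simulations in expectation. Since $w_k\le n$ always, Theorem 5.1 gives

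$$\mathrm E\langle b_a,w_k\rangle\le3+2\ln n+n\zeta\le4+2\ln n.$$

There are $t|A|nM$ rounds, and equally many simulations for choosing actions. This makes $O(tC)$ simulations, each with $1/(1-\gamma)$ calls in expectation. Drawing the starting states takes $O(n)$ calls per round. Algorithm 1 takes $2N+J(2N+nK)$ calls for each of the $|A|n$ pairs, which is $O(C)$ in total. □

*Proof (Theorem 5.4).* Let $q^r_{j,a}=\mathrm E_r\xi^r_{j,a}$, and let $\sigma^r_j$ be the action distribution at node $j$ of $G_r$. Then $\langle b_j,\alpha_j^r\rangle=\sigma_j^r\cdot q_j^r$.

Apply Lemma A.3(b) in dimension $|A|$, with $X^r=(\xi^r_{j,a})_a$ and $Y^r=\xi^r_{j,a_j}\le1$. We have $D\le L$ except with probability $\sqrt{|A|}\,e^{-L/2}\le\sqrt{|A|}\,\zeta^3\le\zeta$. When $D\le L$,

$$\langle b_j,\bar\alpha_j\rangle\ge\frac1M\sum_rq^r_{j,a_j}-2\eta=\langle b_j,R(\cdot,a_j)\rangle+\gamma\int F\,\mathrm dP_{b_ja_j}-2\eta,$$

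where $F$ is the function of Theorem 5.2 for $(b_j,a_j)$.

Combine this with (2) and Theorems 5.1 and 5.2. With probability at least $1-3n\zeta\ge1-\tau$, inequality (13) holds for every $j$, with the same errors $e_k=V^*(b_k)-\langle b_k,\bar\alpha_k\rangle$ on both sides. So $z=\max_k(e_k-\Delta_k)$ satisfies $z\le22\eta+\gamma z$. The extension to all beliefs and the count are as in Theorem 5.3, with $t=1$. □

**Lemma A.4.** *For every belief $b$ and every $\delta>0$, some finite set $B$ has $\Delta(b)\le\delta$.*

*Proof.* The function $\Delta$ is 1-Lipschitz. It is the fixed point of a monotone contraction that can only decrease when $B$ grows, so $\Delta$ can only decrease as well. We show by induction on $l$ that, for all $b$ and $\delta$, some finite $B$ gives

$$\Delta(b)\le\delta+2\gamma^l/(1-\gamma).$$

For $l=0$, any nonempty $B$ works. For $l\ge1$, let $a$ be the optimal action at $b$. The posteriors $b_{ao}$ have densities in $L_1(b_a)$, which is separable. By dominated convergence, there are finitely many beliefs $b^1,\dots,b^m$ with

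$$\int\min_i\|b_{ao}-b^i\|\,P_{ba}(\mathrm do)\le\delta/2.$$

Let $B$ consist of $b$ and the sets that the induction hypothesis gives for each $b^i$ with $\delta/2$. Then $\Delta(b)\le\gamma\big(\delta+2\gamma^{l-1}/(1-\gamma)\big)$, which completes the induction. Since $\delta$ and $l$ are arbitrary, the lemma follows. □

*Proof (Theorem 5.5).* We use the original reward scale. Let $m=|A|^h$ and $\lambda=6\epsilon_0(1-\gamma)/R_{\max}\le1/4$.

*The family.* There are two absorbing states, $+$ and $-$, with rewards $\pm R_{\max}$. All other states are *live* and have reward $0$. The observation says whether the state is $+$, $-$ or live. Each live state has one of the following types:

- an entry type $c_i$, for $1\le i\le m$, which has a secret word $x_i\in A^{h+1}$;
- a word over $A$ of length at most $h$, where the empty word is called *open*;
- the type *shut*.

At each step a live state is absorbed with probability $1-\gamma$. Given absorption, it goes to $+$ with probability $1/2+\lambda$ if it is open, and $1/2$ otherwise.

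If it is not absorbed, its type changes as follows. A nonempty word loses its first letter if the action equals that letter, and becomes shut otherwise. The type $c_i$ behaves as the word $x_i$. Open and shut stay as they are.

Each type has $\Lambda$ states, and every step that stays live picks a uniform state of the resulting type. The live states receive names through a bijection with a fixed set. The family ranges over all $\Lambda$, all secrets and all bijections.

Let $B$ consist of the uniform distribution on each type and the point masses at $\pm$. It is closed, and $m\le n\le m+(2m-1)+3\le4m$.

*A good policy reveals the secret.* Shut states have value $0$, and open states have value $2\gamma\lambda R_{\max}/(1-\gamma^2)$. Consider the first $h+1$ actions that a policy takes when every observation is "live". Its value at $c_i$ is the probability that these actions spell $x_i$, times

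$$\frac{2\gamma^{2h+3}\lambda R_{\max}}{1-\gamma^2}\ge\frac{\lambda R_{\max}}{2(1-\gamma)}=3\epsilon_0.$$

An $\epsilon_0$-optimal policy therefore spells $x_i$ with probability at least $2/3$, and so determines $x_i$. Thus the planner identifies all secrets with probability at least $3/4$.

*Names carry no information.* Choose the secrets and the bijection uniformly and independently. Stop the planner before it exceeds $q=24Q$ calls, which loses at most $1/24$ in success probability. Take $\Lambda\ge96q^2$, and expose the bijection only as names are used. At most $2q$ names are used.

A generated live state is new with probability at least $1-2q/\Lambda$, and its name is then uniform among the unused names. If the planner submits an unused name, the distribution of its type is within total variation $2q/\Lambda$ of uniform. So, except with probability $4q^2/\Lambda\le1/24$, the run can be coupled with an ideal run in which:

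- each generated live state gets a fresh uniform name;
- each unused name that is submitted gets a uniform type, which we add to the transcript.

In the ideal run, the transcript gives every used live name an original type and a sequence of actions leading from that type. Let $N_i$ count the steps requested from live states with origin $c_i$. Since $\sum_iN_i\le q$, some $i$ has $\mathrm EN_i\le q/m$. Stop the planner before $N_i$ exceeds $24q/m=576Q/m$. It still identifies $x_i$ with probability at least $3/4-3/24=5/8$. Fix values of the other secrets for which this holds.

*Identifying one secret is costly.* Let $\mathbb P_u$ be the law of the ideal run when $x_i=u$. Let $\mathbb P_0$ be its law when every action turns $c_i$ into shut. The answer to a call has the same conditional law under both, unless it is a step from a live state with origin $c_i$ whose action sequence begins with $u$. For such a step, the Kullback–Leibler divergence is

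$$\frac{1-\gamma}{2}\ln\frac1{1-4\lambda^2}\le3(1-\gamma)\lambda^2.$$

Each step is of this kind for at most one $u$. By the chain rule,

$$\sum_u\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le3(1-\gamma)\lambda^2\cdot576Q/m.$$

There are $|A|m\ge4$ words $u$. Pinsker's and Jensen's inequalities give

$$\frac58\le\frac1{|A|m}\sum_u\mathbb P_u(\text{the planner identifies }u)\le\frac14+\sqrt{\frac{864(1-\gamma)\lambda^2Q}{|A|m^2}}.$$

Hence $Q\ge|A|m^2/\big(6144(1-\gamma)\lambda^2\big)$. Substituting the value of $\lambda$ and using $m\ge n/4$ completes the proof. □
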